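\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dee}[1]{\,\mathrm{d}#1}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of convergence of data assimilation for the linear
  one-dimensional shallow water equations observed for all time at two
  or more points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Kevlahan, Khan and Protas derived an explicit gradient iteration for
  recovering the initial height in the linear shallow water equations
  on the real line, with zero initial velocity, from noise-free point
  observations. They stated that it converges under a condition on an
  exponential sum formed from the sensor positions. Their iteration is
  steepest descent for the misfit accumulated over all positive times.
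  We give a short, self-contained proof that, with exact line search
  for this misfit, it converges in $L^2(\RR)$ to the true initial
  height whenever there are two distinct sensors. The true height and
  the starting guess may be any square-integrable functions, and the
  spacing of the sensors is arbitrary. The proof uses one algebraic
  identity and the fact that a function which is odd about two points
  is periodic. It needs no Fourier analysis, and it establishes the
  existence of the limit, which the original argument assumes.
\end{abstract}

\section{Introduction\label{sec:intro}}
This note concerns the reconstruction of a surface wave, such as a
tsunami, from the records of a few height sensors. The model is the
linear system of shallow water equations (SWE) with unit depth and
wave speed,
\begin{equation}
\eta_t+u_x=0,\qquad u_t+\eta_x=0,\qquad
\eta(x,0)=\phi(x),\qquad u(x,0)=0,
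\label{eq:SWE}
\end{equation}
for $x\in\RR$. The height perturbation $\eta$ is recorded without
noise at distinct points $x_1,\dots,x_N$, and an estimate of $\phi$ is
improved by gradient descent on the least-squares misfit. The question
is whether the estimates converge to the true initial height
$\phi^{(t)}$.

Kevlahan et al.~\cite{KKP} write this iteration in closed form. Their
main result (Theorem~4.1 of the arXiv version) assumes that the
Fourier transform of $\phi^{(t)}$ vanishes for $|k|>k_{\max}$, and
asserts convergence to $\phi^{(t)}$ in $L^2(\RR)$ provided that
\begin{equation}
\Big|\frac1N\sum_{j=1}^N e^{2ikx_j}\Big|\neq 1 .
\label{eq:KKP}
\end{equation}
The condition is stated for every real $k$ and later restricted to
$|k|\le k_{\max}$. It always fails at $k=0$, so this wavenumber must
be excluded for the statement to have content. Their argument takes
the Fourier transform of the fixed-point equation and combines it with
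its complex conjugate. A case analysis of \eqref{eq:KKP} then gives a
Nyquist-like rule for the sensor spacing, which Khan and
Kevlahan~\cite{KK} carry over to computations in two dimensions. The
argument identifies the limit of the iterates if there is one, but
does not show that there is.

The missing step can be taken from the theory of steepest descent for
operators with nonclosed range, developed by Kammerer and
Nashed~\cite{KN}, McCormick and Rodrigue~\cite{MR} and, for nonlinear
problems, Scherzer~\cite{Sch}. A standard technique there, also used
by Hanke et al.~\cite{HNS}, is to show that a series of weighted
residuals converges and to bound inner products between iterates by
its tails. A complete proof along these lines thus consists of the
Fourier argument followed by a separate convergence theorem.

In contrast, we replace the Fourier argument and the case analysis by
one line about reflections, and we obtain convergence from two
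substitutions in a single identity. No result from the literature is
needed. We treat the same explicit iteration as \cite{KKP}. As
Section~\ref{sec:analytic} shows, it is gradient descent for the
observation time $T=\infty$, so we take the line search to minimize
that misfit. For this iteration we prove convergence for all
square-integrable data whenever $N\ge2$. This contains the theorem of
\cite{KKP} whichever range of $k$ is intended, since \eqref{eq:KKP}
for even one $k$ forces $N\ge2$.

The ideas we combine have the following sources. Our identity is the
form taken, for a quadratic functional and an exact line search, by a
standard inequality for gradient steps (see Beck and
Teboulle~\cite{BT}). B\"ohm and Daniilidis~\cite{BD} use that
inequality in finite dimensions to show that a step does not increase
the distance to any later iterate. The use of evenness of the
functional to obtain convergence in norm is due to Bruck~\cite{Bruck}
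for gradient flows; see \cite{PS} for a survey that includes discrete
schemes. The link between odd symmetry of the data and points where a
wave vanishes for all time is well known, see Agranovsky and
Quinto~\cite{AQ}. Reflection and periodization also underlie the
recent work of Ammari and Sini~\cite{AS} on the dual problem of
controlling waves on the line by point sources. Our contribution is
the short proof that results from putting these ideas together.

Section~\ref{sec:assimil} defines the algorithm and
Section~\ref{sec:analytic} computes its gradient and step size.
Section~\ref{sec:conv} contains the theorem, its proof and comments on
its hypotheses. We conclude in Section~\ref{sec:concl}.

\section{The data assimilation problem\label{sec:assimil}}
All functions are real, and $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ are the inner product and norm of $L^2(\RR)$. Let
$\eta^{(t)}$ and $\eta^{(f)}$ be the heights produced by
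\eqref{eq:SWE} from the true initial condition $\phi^{(t)}\in
L^2(\RR)$ and from an estimate $\phi\in L^2(\RR)$, respectively. The
cost functional is
\begin{equation}
\J(\phi)=\frac12\sum_{j=1}^N\int_0^T
\big[\eta^{(f)}(x_j,t)-\eta^{(t)}(x_j,t)\big]^2\dee{t}.
\label{eq:cost}
\end{equation}
We take $T=\infty$, except in the last comment of
Section~\ref{sec:conv}. From a guess $\phi^{(0)}\in L^2(\RR)$, the
algorithm of \cite{KKP} generates
\begin{equation}
\phi^{(n+1)}=\phi^{(n)}-\gamma_n\nabla\J(\phi^{(n)}),\qquad
\gamma_n=\argmin_{\gamma>0}
\J\big(\phi^{(n)}-\gamma\nabla\J(\phi^{(n)})\big),
\label{eq:iter}
\end{equation}
where $\nabla\J$ is the $L^2(\RR)$ gradient. If the gradient vanishes,
every step size gives the same iterate, and we set $\gamma_n=2/N$.

\section{Analytic form of the gradient and the step
  size\label{sec:analytic}}
Let
\[
(P_jf)(x)=\tfrac12\big[f(x)+f(2x_j-x)\big]
\]
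be the orthogonal projection onto the functions that are even about
$x_j$, and put
\[
A=\frac12\sum_{j=1}^NP_j,\qquad
Q(f)=\langle Af,f\rangle=\frac12\sum_{j=1}^N\|P_jf\|^2 .
\]
Then $A$ is bounded and symmetric, and $0\le Q(f)\le\frac N2\|f\|^2$.

By d'Alembert's formula,
\[
\eta^{(f)}(x_j,t)=\tfrac12[\phi(x_j+t)+\phi(x_j-t)]=(P_j\phi)(x_j+t),
\]
so a sensor records the even part of the initial height about its own
position. In terms of the error $g=\phi^{(t)}-\phi$ we therefore have
$\J(\phi)=\frac14\sum_j\|P_jg\|^2=\frac12Q(g)$, and
\begin{equation}
\nabla\J(\phi)(x)=-(Ag)(x)
=-\frac N4\Big[g(x)+\frac1N\sum_{j=1}^Ng(2x_j-x)\Big].
\label{eq:grad}
\end{equation}
This is exactly the gradient that defines the iteration in the theorem
of \cite{KKP}.

The errors $g_n=\phi^{(t)}-\phi^{(n)}$ satisfy
$g_{n+1}=g_n-\gamma_nAg_n$, where $\gamma_n$ minimizes
\[
Q(g_n-\gamma Ag_n)=Q(g_n)-2\gamma\|Ag_n\|^2+\gamma^2Q(Ag_n).
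\]
This polynomial is nonnegative. Hence, if $Ag_n\ne0$, its leading
coefficient is positive and $\gamma_n=\|Ag_n\|^2/Q(Ag_n)$. It follows
that
\begin{equation}
\gamma_n\ge\frac2N,\qquad Q(g_{n+1})\le Q(g_n),\qquad
\langle Ag_n,Ag_{n+1}\rangle=0 .
\label{eq:step}
\end{equation}
These relations also hold when $Ag_n=0$.

\section{Two observation points suffice for
  convergence\label{sec:conv}}

\begin{theorem}\label{thm:conv}
  Suppose there are $N\ge2$ distinct observation points and
  $T=\infty$. Then for all $\phi^{(t)},\phi^{(0)}\in L^2(\RR)$ the
  iterates \eqref{eq:iter}, whose gradient is \eqref{eq:grad}, satisfy
  \[
  \lim_{n\to\infty}\|\phi^{(n)}-\phi^{(t)}\|=0 .
  \]
\end{theorem}

\begin{proof}
  The orthogonality in \eqref{eq:step} gives $\langle
  Ag_n,g_{n+1}\rangle=\langle g_n,Ag_{n+1}\rangle=Q(g_{n+1})$. Hence,
  for every $z\in L^2(\RR)$,
  \begin{equation}
  \begin{aligned}
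  \|g_n-z\|^2-\|g_{n+1}-z\|^2
  &=\gamma_n\langle Ag_n,\,g_n-2z+g_{n+1}\rangle\\
  &=\gamma_n\big[Q(g_n-z)-Q(z)+Q(g_{n+1})\big].
  \end{aligned}
  \label{eq:key}
  \end{equation}

  Take $z=0$. The right-hand side is at least $\frac2NQ(g_n)$, so
  $\|g_n\|$ decreases to a limit and $Q(g_n)\to0$.

  Take $z=-g_m$. For every $n<m$ we have $Q(z)=Q(g_m)\le Q(g_{n+1})$,
  so the right-hand side is nonnegative. Thus
  $\|g_n+g_m\|\ge\|g_{n+1}+g_m\|\ge\dots\ge2\|g_m\|$, and
  \[
  \|g_n-g_m\|^2=2\|g_n\|^2+2\|g_m\|^2-\|g_n+g_m\|^2
  \le2\|g_n\|^2-2\|g_m\|^2 .
  \]
  So $(g_n)$ is a Cauchy sequence, and its limit $g$ has $Q(g)=0$.

  This means that $g$ is odd about every $x_j$. In particular, for
  almost every $x$,
  \begin{equation}
  g(x)=-g(2x_1-x)=g\big(x+2(x_2-x_1)\big).
  \label{eq:periodic}
  \end{equation}
  A periodic function in $L^2(\RR)$ is zero, so $g=0$.
\end{proof}

We close the section with four comments, none of which is needed for
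the proof.

First, relation \eqref{eq:periodic} by itself does the work of the
Fourier argument of \cite{KKP}: for any nonzero step size, a fixed
point has $Ag=0$, hence $Q(g)=0$ and $g=0$. The rest of the proof
shows that the limit exists. This does not follow from the contraction
principle. Indeed, if $f$ is odd with $\|f\|=1$ and
$f_L(x)=L^{-1/2}f(x/L)$, then $\|f_L\|=1$ while
$\|P_jf_L\|=\frac12\|f-f(\cdot-2x_j/L)\|\to0$ as $L\to\infty$. Thus
$I-\gamma A$ has norm at least one for every $\gamma$.

Secondly, the hypothesis $N\ge2$ is sharp. For $N=1$ we have
$\gamma_0=2$ and $g_n=g_0-P_1g_0$ for all $n\ge1$, so the part of the
initial error that is odd about $x_1$ is never corrected.

Thirdly, the line search need not be exact. Suppose that each
$\gamma_n>0$ is at most the exact step and that
$\sum\gamma_n=\infty$; any constant step in $(0,2/N]$ is an example.
Then $Q(g_n)$ is still nonincreasing and $\langle
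Ag_n,Ag_{n+1}\rangle\ge0$, so the second equality in \eqref{eq:key}
becomes ``$\ge$''. The choice $z=0$ gives $\sum\gamma_nQ(g_n)<\infty$,
hence $Q(g_n)\to0$, and the proof continues as before.

Finally, consider $T<\infty$. The functional \eqref{eq:cost} is
introduced in \cite{KKP} with a finite $T$, but its gradient is then
no longer \eqref{eq:grad} in general. Each $P_j$ must be replaced by
$\chi_jP_j$, where $\chi_j$ is the indicator function of
$(x_j-T,x_j+T)$. These are again orthogonal projections, so the same
proof shows that $g_n$ converges to an element of
$K=\bigcap_j\ker(\chi_jP_j)$. All the increments $g_{n+1}-g_n$ are
orthogonal to $K$, so the limit is the orthogonal projection of $g_0$
onto $K$. This limit need not vanish. With $\phi^{(0)}=0$, all
iterates are zero outside the bounded interval $W=(\min_jx_j-T,\,
\max_jx_j+T)$. They cannot converge to a nonzero band-limited
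$\phi^{(t)}$, which is real-analytic. The theorem of \cite{KKP} is
therefore false for gradient descent with finite $T$, at any spacing,
and taking $T=\infty$ is not a limitation of our method. If the
sensors have uniform spacing $\Delta x$, then $K$ also contains the
functions
\[
\mathbf{1}_W(x)\,\sin\big(\ell\pi(x-x_1)/\Delta x\big),
\qquad \ell=1,2,\dots .
\]
This is consistent with the computations of \cite{KKP}, which use
$T=2$ and show persistent errors at the wavenumbers $\ell\pi/\Delta
x$.

\section{Conclusions\label{sec:concl}}
For the linear SWE on the real line with zero initial velocity,
observed without noise for all positive times, steepest descent with
exact line search recovers every square-integrable initial height from
any two or more distinct sensors. Identity \eqref{eq:key} makes the
errors a Cauchy sequence, and two reflections force its limit to
vanish. Neither the band limitation nor the spacing condition of
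\cite{KKP} is needed for this iteration. The spacing does matter for a
finite observation time, where it affects which components of the
initial error go unobserved. Our argument relies on the cost being
quadratic and does not address the nonlinear SWE.

\end{document}
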